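# Optimal Inapproximability of Rank Minimization, with Application to System Approximation with One Pole and Two Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Fazel, Hindi and Boyd proposed the nuclear norm as a substitute for the rank in problems with linear matrix inequality (LMI) constraints, and used it to fit low-order systems with prescribed poles to frequency response data. We ask how good a guarantee any efficient method can have on these two problems.

For general LMI constraints, we show that it is NP-hard to distinguish feasible sets that contain a rank one matrix from those in which every matrix has full rank.

We then consider real systems with $n$ inputs, $n$ outputs and one prescribed real pole. With one frequency sample the nuclear norm heuristic is exact. With two samples, the minimum order is NP-hard to approximate within $n^{1-\delta}$, for every $\delta>0$. If the tolerance may be exceeded by a factor $1+\eta$, where $\eta=n^{-b}$ and $0<b\le1$ is fixed, then a factor $\eta^{-c}$ remains NP-hard for an absolute constant $c>0$. At the same two frequencies, a recentered nuclear norm heuristic achieves $O(1/\eta)$.

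## 1 Introduction

Many questions about the simplest model consistent with given specifications take the form

$$\begin{array}{ll}\text{minimize}&\mathbf{Rank}\,X\\ \text{subject to}&X\in\mathcal C,\end{array}\tag{1}$$

where $\mathcal C\subseteq\mathbf R^{m\times n}$ is described by LMIs. Fazel, Hindi and Boyd [FHB01] proposed minimizing the nuclear norm $\|X\|_*$ instead. They showed that this is a semidefinite program (SDP), and that the nuclear norm is the convex envelope of the rank on the unit ball of the spectral norm $\|\cdot\|$. The heuristic is exact under restricted isometry conditions [RFP10]. Our subject is how far it, or any efficient replacement, can be improved when no such conditions hold.

The application in [FHB01] is minimum order approximation with prescribed poles. We study its smallest case, $H(s)=R_0+R_1/(s+1)$. Since $H$ should describe a real system, we take both $R_0$ and $R_1$ in $\mathbf R^{n\times n}$. The McMillan degree of $H$ is $\mathbf{Rank}\,R_1$, so the problem is

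$$\begin{array}{ll}\text{minimize}&\mathbf{Rank}\,R_1\\ \text{subject to}&\|H(j\omega_k)-G_k\|\le\epsilon,\quad k=1,\dots,K,\end{array}\tag{2}$$

with data $G_k\in\mathbf C^{n\times n}$. We write $p_{\rm rank}(\epsilon)$ for its optimal value. For small $K$, this problem looks much closer to a singular value decomposition (SVD) than to (1): the variables are multiplied only by scalars, and the data only locate the centers of $K$ balls. We show that $K=2$ is already almost as hard to approximate as (1).

Problem (1) has long been known to be NP-hard [VB96, §7.3]. Its diagonal case is hard to approximate within $2^{\log^{1-\delta}n}$ unless NP has quasi-polynomial algorithms [AK98]. Gaps for bounded matrix completion appear in [HMRW14, CH25], and a subpolynomial gap for matrix subspaces over finite fields that contain a rank one matrix appears in [GRT26]. For systems, the closest result we know is due to Ghane and Hassibi [GH26], who prove that scalar $\mathcal H_\infty$ approximation with free poles is NP-hard. We know of no earlier gap of rank one against full rank for (1), and no hardness result for (2) with a bounded number of samples.

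We treat problem (1) in §2. In §3 we show how two frequency samples can simulate linear matrix equations, and in §4 we draw the consequences for (2). The longer proofs are in the appendices. All inputs are rational and written in binary. The only hardness result we use is the NP-completeness of exact cover [Kar72].

## 2 Rank one versus full rank

**Theorem 1** *Fix $\delta>0$. Let $\mathcal C$ be a compact set given by LMIs in the entries of $X$, together with a rational point of $\mathcal C$.*

*(a) For $\mathcal C\subseteq\mathbf R^{m\times n}$ with $m\le n\le m^{1+\delta}$, it is NP-hard to distinguish the case that $\mathcal C$ contains a matrix of rank one from the case that every matrix in $\mathcal C$ has rank $m$.*

*(b) For $\mathcal C$ consisting of positive semidefinite $n\times n$ matrices, it is NP-hard to distinguish the case that $\mathcal C$ contains a matrix of rank one from the case that every matrix in $\mathcal C$ has rank at least $n^{1-\delta}$.*

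If $0\notin\mathcal C$, every feasible point is within a factor $m$ of optimal. By (a), no polynomial-time method can improve on this factor unless P = NP. Even when a rank one solution is promised, it cannot be guaranteed to return a rank-deficient feasible matrix. Part (b) gives nearly the same conclusion in the setting of the trace heuristic.

The proof starts from a device of Pardalos and Vavasis [PV91] and Matsui [Mat96], which stores a Boolean vector in the digits of one real number $t$. We then form moment matrices in $t$. If their sum is singular, a root of a polynomial in its kernel identifies a solution, as in the truncated moment problem [CF91]. Because only one variable is raised to high powers, the matrices stay of polynomial size. Appendix A gives the details.

## 3 Rank minimization via two frequency samples

Consider the following constraints on a symmetric $d\times d$ matrix $X$:

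$$0\preceq X\preceq I,\qquad Z_1X=XZ_1,\qquad Z_2X=XZ_2,\qquad PXQ=F.\tag{3}$$

Here $Z_1,Z_2,P,Q,F$ are rational $d\times d$ matrices of norm at most one, and $Z_1,Z_2$ are symmetric. We say that an equation holds *within $\xi$* if its two sides differ by at most $\xi$ in spectral norm.

**Lemma 1** *Given (3) and a rational $0<h\le1/4$, one can construct in polynomial time an instance of (2) with $n=9d$, $K=2$, $\omega_1=0$ and $\omega_2=3/4$ that has the following properties.*

*(a) Every solution $X$ of (3) gives an explicit feasible pair $(R_0,R_1)$, rational if $X$ is, with $\mathbf{Rank}\,R_1\le4\,\mathbf{Rank}\,X$.*

*(b) If $(R_0,R_1)$ is feasible for the tolerance $(1+h^{41})\epsilon$, then some $0\preceq X\preceq I$ satisfies the three equations in (3) within $500h$, and $Z_1X$ is within $500h$ of a matrix of rank at most $2\,\mathbf{Rank}\,R_1$.*

*Both properties persist if $\omega_1$ is replaced by any number in $[0,h^{44}]$. If $1/h$ is an integer, each number in the instance has $O(\log(d/h))$ bits.*

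The form (3) is general. Put

$$D_\kappa=\mathbf{diag}(1,\dots,\kappa)/\kappa,\qquad T_\kappa=\mathbf 1\mathbf 1^T/\kappa.$$

The matrices that commute with both $D_\kappa\otimes I$ and $T_\kappa\otimes I$ are those of the form $I_\kappa\otimes X$. On these, the last equation in (3) reads $\sum_{l=1}^\kappa P_lXQ_l=F$, which after scaling can be any system of linear equations.

The two samples play different roles. The first has the form $\|Y-j\Sigma\|\le1$, with $Y$ real and $\Sigma$ diagonal. When the entries of $I-\Sigma$ lie on widely separated scales, this makes a rescaling of $Y$ nearly symmetric and block diagonal. The second sample imposes linear equations on the blocks, and makes the rank of $R_1$ control the approximate rank of one of them. The proof is in appendix B.

## 4 Minimum order system approximation

### 4.1 One frequency

For $K=1$, every minimizer of $\|R_1\|_*$ under the constraint of (2) has minimum rank. This follows from classical facts, as we now check.

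If $\omega_1=0$, then $R_1$ can be absorbed into $R_0$, and the heuristic returns $R_1=0$. Otherwise $R_0$ can cancel the real part of the error. Taking the imaginary part does not increase the norm, so the constraint becomes $\|X-\Im G_1\|\le\epsilon$, where $X$ is a fixed nonzero multiple of $R_1$.

Let $\sigma_1,\dots,\sigma_r$ be the singular values of $\Im G_1$ that exceed $\epsilon$, and let $U,V$ hold their singular vectors. Every feasible $X$ has rank at least $r$ [Mir60], and satisfies

$$\|X\|_*\ge\mathbf{Tr}\,U^TXV\ge\sum_{i=1}^r(\sigma_i-\epsilon).$$

The feasible matrix $U\,\mathbf{diag}(\sigma_i-\epsilon)V^T$ attains the bound, so every minimizer gives equality throughout. Equality in the first step requires $u^TUV^Tv=1$ for each singular pair $(u,v)$ of $X$ with nonzero singular value. Hence the range of $X$ lies in that of $U$, and $X$ has rank $r$.

### 4.2 Two frequencies

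**Theorem 2** *Fix $0<\delta<1/2$. For problem (2) with $K=2$, $\omega_1=0$ and $\omega_2=3/4$, it is NP-hard to distinguish*

$$p_{\rm rank}(\epsilon)\le n^{\delta}\qquad\text{from}\qquad p_{\rm rank}(\epsilon)\ge n^{1-\delta},$$

*even when a rational feasible pair is supplied.*

Every feasible model has order at most $n$, so the exponent is optimal. The theorem limits lower bounds as well as algorithms. Unless P = NP, no polynomial-time computable replacement for the convex envelope bound of [FHB01] is always within $n^{1-\delta}$ of the true order.

The sample $G_1$ in the construction is not real. By the last part of lemma 1, theorem 2 and theorem 3 below also hold with a small positive $\omega_1$ included in the input. The data are then exact samples of a stable real system, since arbitrary values at two distinct positive frequencies can be interpolated by a real cubic matrix polynomial divided by $(s+1)^3$.

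Theorem 2 is proved in appendix C.

### 4.3 Relaxed tolerance

The instances of theorem 2 contain long numbers and are sensitive to $\epsilon$. A polynomial gap survives when the numbers are short and the tolerance is relaxed.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Fix $0<b\le1$ and put $\eta=n^{-b}$. Given an integer $r$ and an instance of (2) with $K=2$, $\omega_1=0$ and $\omega_2=3/4$, it is NP-hard to distinguish*

$$p_{\rm rank}(\epsilon)\le r\qquad\text{from}\qquad p_{\rm rank}\big((1+\eta)\epsilon\big)>\eta^{-c}\,r,$$

*even when each number in the input has $O(\log n)$ bits.*

The proof is in appendix D. A standard truncation argument shows that a power of $1/\eta$ is the right form for the loss.

Let $R^\star$ be an optimal residue, of rank $r=p_{\rm rank}(\epsilon)$. The difference $H(0)-H(3j/4)$ is $R_1$ times a scalar of modulus $3/5$, so any two feasible residues are within $7\epsilon$ of each other. Take any feasible residue and delete its singular values that are at most $7\epsilon$. The result $R'$ has rank at most $r$ and satisfies $\|R^\star-R'\|\le14\epsilon$. Therefore $\|R^\star-R'\|_*\le28r\epsilon$.

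Now minimize $\|R_1-R'\|_*$ over the feasible set, and delete the singular values of $R_1-R'$ that are at most $\eta\epsilon$. Two SDPs and two SVDs thus give a model with error at most $(1+\eta)\epsilon$ and order at most

$$(1+28/\eta)\,p_{\rm rank}(\epsilon).$$

Our constant $c$ is small, and we do not determine the best exponent between $c$ and $1$. We also prove no hardness for $\eta$ independent of $n$.

## A Proof of theorem 1

In *exact cover* we are given $M\in\{0,1\}^{q\times q}$ and ask whether $Mz=\mathbf 1$ for some $z\in\{0,1\}^q$. Repeating rows and adding zero columns lets us assume that $M$ is square and $q\ge256$.

**Part 1.** *A matrix pencil.* Put $L=4q^2$ and $\gamma=2^{-12q}$.

**Lemma 2** *One can construct in polynomial time rational matrices $A,B$ with $L$ columns, $J\le L$ rows and entries in $[-1,1]$ such that:*

*(a) If there is a cover, then $Ay=tBy$ for some $t\in[0,1/3]$ and $y\ge0$ with $\mathbf 1^Ty=1$.*

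*(b) If there is none, then $\|(\alpha A-\beta B)y\|_\infty\ge\gamma\,\mathbf 1^Ty$ for all $y\ge0$ and all $\alpha,\beta\in\mathbf C$ with $\max\{|\alpha|,|\beta|\}=1$.*

*Proof:* Index the entries of $y$ as $y_{ik}^{ab}$, with $1\le i,k\le q$ and $a,b\in\{0,1\}$. Define the linear forms $x_{ik}=y_{ik}^{11}$, $x_i=x_{ii}$ and

$$m_0=\mathbf 1^Ty/q^2,\qquad m_1=\sum_i4^{-i}x_i,\qquad m_2=\sum_{i,k}4^{-i-k}x_{ik}.$$

Let $Ay=tBy$ consist of the equations

$$\sum_{a,b}y_{ik}^{ab}=m_0,\qquad\sum_by_{ik}^{1b}=x_i,\qquad\sum_ay_{ik}^{a1}=x_k,\qquad Mx=m_0\mathbf 1,\tag{4}$$

whose rows in $B$ are zero, together with $m_1=tm_0$ and $m_2=tm_1$. There are $3q^2+q+2\le L$ rows.

For (a), given a cover $z$, set $y_{ik}^{ab}=q^{-2}$ if $(a,b)=(z_i,z_k)$ and zero otherwise. Take $t=\sum_i4^{-i}z_i$.

Suppose that there is no cover and that (b) fails. Scale $y$ so that $m_0=1$. Every entry of $(\alpha A-\beta B)y$ then has modulus less than $q^2\gamma\le2^{-10q}$. One entry is $\alpha m_1-\beta$, and $0\le m_1\le q^2$, so $|\alpha|\ge1/(2q^2)$.

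Put $\zeta=2q^22^{-10q}$. After division by $\alpha$, all the equations hold within $\zeta$, with $t=\beta/\alpha$. In particular $x_i\le1+\zeta$, $m_1\le1$, and

$$|m_2-m_1^2|\le2\zeta.\tag{5}$$

Let $\bar x_i=\min\{x_i,1\}$ and $v_i=\bar x_i(1-\bar x_i)$. From (4),

$$\max\{0,\bar x_i+\bar x_k-1\}-3\zeta\le x_{ik}\le\min\{\bar x_i,\bar x_k\}+2\zeta.$$

It follows that $|x_{ik}-\bar x_i\bar x_k|\le\min\{v_i,v_k\}+3\zeta$. Also $x_{ii}-\bar x_i^2\ge v_i$. Since $\sum_{k>i}4^{-k}\le4^{-i}/3$, we obtain

$$m_2-\Big(\sum_i4^{-i}\bar x_i\Big)^2\ge\frac13\sum_i16^{-i}v_i-\frac\zeta3.$$

Replacing $\bar x$ by $x$ increases the square by at most $2\zeta/3$. With (5), this gives $\max_iv_i\le9\cdot16^q\zeta<1/(3q)$.

Round $\bar x$ to $z\in\{0,1\}^q$. Then $|x_i-z_i|\le2v_i+\zeta$, so $\|Mz-\mathbf 1\|_\infty\le2/3+(q+1)\zeta<1$. Hence $z$ is a cover, a contradiction. □

**Part 2.** *Moment matrices.* We need a simple estimate on commutators.

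**Lemma 3** *If a matrix $X$ with $\kappa\times\kappa$ blocks $X_{ab}$ commutes with $D_\kappa\otimes I$ and $T_\kappa\otimes I$ within $\xi$, then $\|X-I_\kappa\otimes X_{11}\|\le3\kappa^2\xi$.*

*Proof:* The first commutator gives $\|X_{ab}\|\le\kappa\xi$ for $a\ne b$, so the off-diagonal part of $X$ has norm at most $\kappa^2\xi$. The second gives $\|\sum_cX_{cb}-\sum_cX_{ac}\|\le\kappa\xi$, and hence $\|X_{aa}-X_{bb}\|\le2\kappa^2\xi$. □

Let $m\ge2$, and let $E$ and $S$ be the first and the last $m-1$ columns of $I_m$. Consider the following equations in symmetric $m\times m$ matrices $X_0,\dots,X_L$:

$$\begin{gathered}\sum_{l=1}^LE^TX_l\,(A_{il}E-B_{il}S)=0,\qquad i=1,\dots,J,\\ D_mX_0=X_0D_m,\qquad T_mX_0=X_0T_m,\qquad\sum_{l=0}^L(X_l)_{11}=\tfrac12.\end{gathered}\tag{6}$$

They always have the solution $X_0=I/2$, $X_1=\dots=X_L=0$. If there is a cover, take $y,t$ from lemma 2(a) and put $v=(1,t,\dots,t^{m-1})^T$. Since $v^TS=t\,v^TE$, another solution is

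$$X_0=0,\qquad X_l=\tfrac12\,y_l\,vv^T.\tag{7}$$

Note that $\|v\|^2\le9/8$.

**Lemma 4** *Suppose there is no cover, and put $\mu=(\gamma/4)^{2m}$. If $X_0,\dots,X_L\succeq0$ satisfy each equation of (6) within $\mu$, then $\sum_{l=0}^LX_l\succeq\mu I$.*

*Proof:* If $(X_0)_{11}\ge1/8$, lemma 3 gives $X_0\succeq(1/8-3m^2\mu)I\succeq\mu I$. We may therefore assume $\sum_{l\ge1}(X_l)_{11}\ge1/8$.

Identify a complex polynomial $g$ of degree less than $m$ with its coefficient vector, and put $N(g)=\sum_{l\ge1}g^*X_lg$. Thus $N(1)\ge1/8$.

Let $g=Eu$ have degree at most $m-2$, and let $\max\{|\alpha|,|\beta|\}=1$. The polynomial $(\alpha t-\beta)g(t)$ has coefficient vector $\tilde g=(\alpha S-\beta E)u$. Put $y_l=g^*X_lg\ge0$ and $w_l=g^*X_lSu$. The first line of (6) gives $\|Ay-Bw\|_\infty\le\mu\|g\|^2$. Moreover,

$$(\alpha A-\beta B)y=\alpha(Ay-Bw)+B(\alpha w-\beta y),\qquad\alpha w_l-\beta y_l=g^*X_l\tilde g.$$

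Lemma 2(b) and the Cauchy–Schwarz inequality now give

$$\gamma N(g)\le\mu\|g\|^2+\sqrt{N(g)N(\tilde g)}.\tag{8}$$

Let $g_k$ be any product of $k$ such linear factors, so that $\|g_k\|\le2^k$. We claim that $N(g_k)\ge(\gamma/2)^{2k}/8$ for $k\le m-1$. This is true for $k=0$. If it holds for some $k\le m-2$, then $\mu4^k\le\gamma N(g_k)/2$, and (8) gives $N(g_{k+1})\ge(\gamma/2)^2N(g_k)$.

Every nonzero polynomial $g$ of degree $k<m$ is a scalar multiple of some $g_k$. Hence $N(g)/\|g\|^2\ge(\gamma/4)^{2k}/8\ge\mu$. □

**Part 3.** *The feasible sets.* Take $m=(L+1)^{\lceil2/\delta\rceil}$.

For (a), let $\mathcal C$ consist of the matrices $[X_0\ \cdots\ X_L]$ that satisfy (6) and $0\preceq X_l\preceq I$. If there is a cover, (7) gives a point of rank one. If there is none, lemma 4 shows that every point has rank $m$.

For (b), let $\mathcal C$ consist of the matrices $0\preceq X\preceq I$ of size $n=(L+1)m$ whose diagonal blocks satisfy (6). If there is a cover, the blocks (7) are those of a rank one point $ww^T$, where $w$ has blocks $0$ and $\sqrt{y_l/2}\,v$. If there is none, then

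$$m=\mathbf{Rank}\sum_lX_l\le(L+1)\,\mathbf{Rank}\,X,$$

so $\mathbf{Rank}\,X\ge n/(L+1)^2\ge n^{1-\delta}$. In both parts, the solution with $X_0=I/2$ supplies the rational point. □

## B Proof of lemma 1

We write $\mathrm{Sym}\,Y=(Y+Y^T)/2$ and $\mathrm{Skew}\,Y=(Y-Y^T)/2$. We first allow irrational data, and round at the end.

**Part 1.** *The data.* Define the $d\times5d$ matrices

$$\begin{aligned}A_1&=[Z_1\ \ Z_2\ \ P^T\ \ 0\ \ 0],&B_1&=[0\ \ 0\ \ 0\ \ I\ \ Q],\\ A_2&=[0\ \ 0\ \ 0\ \ I\ \ Q],&B_2&=-[I\ \ 0\ \ 0\ \ 0\ \ 0],\\ A_3&=[0\ \ 0\ \ 0\ \ I\ \ Q],&B_3&=-[0\ \ I\ \ 0\ \ 0\ \ 0],\\ A_4&=[0\ \ 0\ \ 0\ \ I\ \ 0],&B_4&=-[0\ \ 0\ \ P^T\ \ 0\ \ 0].\end{aligned}$$

Each has norm at most $2$. Let $C$ be the $5d\times5d$ matrix with $F$ in block $(3,5)$ and zeros elsewhere. For symmetric $X_1,\dots,X_4$, put $\Phi=\sum_iA_i^TX_iB_i$. Multiplying out,

$$\mathrm{Sym}(\Phi-C)=\frac12\begin{bmatrix}0&N\\N^T&0\end{bmatrix},\qquad N=\begin{bmatrix}Z_1X_1-X_2&(Z_1X_1-X_2)Q\\Z_2X_1-X_3&(Z_2X_1-X_3)Q\\P(X_1-X_4)&PX_1Q-F\end{bmatrix}.\tag{9}$$

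Block $(1,4)$ of $\mathrm{Skew}\,\Phi$ is $(Z_1X_1+X_2)/2$.

Split $\mathbf R^{9d}$ into blocks of sizes $d,d,d,d,5d$, and choose the scales

$$s_i=h^{8+2i}\quad(1\le i\le4),\qquad\tau=h^{18},\qquad\theta=h^{19},\qquad\nu=h^{40}.$$

Let $V\in\mathbf R^{9d\times5d}$ have block rows $V_i=h^{5-i}A_i$ for $i\le4$, and $V_5=(I-\sum_{i\le4}V_i^TV_i)^{1/2}$. The sum under the square root has norm less than $1/2$. Define $W$ from the $B_i$ in the same way. Then $V$ and $W$ have orthonormal columns, and

$$V^T\,\mathbf{diag}(s_1X_1,\dots,s_4X_4,0)\,W=\tau\Phi.\tag{10}$$

Put $(\rho_1,\dots,\rho_5)=(s_1/2,s_2,s_3,s_4,0)$. Let $\Sigma$ be block diagonal with blocks $\sqrt{1-\rho_i^2}\,I$, and let $Y_0=\mathbf{diag}(\rho_1I,0,0,0,0)$. With $u=(4+3j)/5$, the data are

$$G_1=Y_0+j\Sigma,\qquad G_2=-\bar u\,V\big((1-\theta)I-\tfrac45\tau C\big)W^T.$$

Write $Y=R_0+R_1=H(0)$. Since $uH(3j/4)=\frac45Y+\frac35jR_0$ and $|u|=1$, the two errors are the norms of

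$$E_1=Y-Y_0-j\Sigma,\qquad E_2=(1-\theta)VW^T+\tfrac45(Y-\tau VCW^T)+\tfrac35jR_0.$$

**Part 2.** *A solution of (3) gives errors at most one.* Take

$$(X_1,X_2,X_3,X_4)=(X,Z_1X,Z_2X,X).$$

These matrices are symmetric, have norm at most one, and give $N=0$. Let $R_0=0$ and $R_1=Y=\mathbf{diag}(s_1X_1,\dots,s_4X_4,0)$, so that $\mathbf{Rank}\,R_1\le4\,\mathbf{Rank}\,X$.

Block $i$ of $Y-Y_0$ is symmetric with norm at most $\rho_i$. Hence $\|E_1\|\le1$.

Put $\Gamma=\frac45(Y-\tau VCW^T)$. Then $\|\Gamma\|\le h^{10}$, and $V^T\Gamma W$ is skew-symmetric by (9) and (10). Write a real unit vector as $x=Wa+b$ with $W^Tb=0$. We get

$$\begin{aligned}\|E_2x\|^2&=(1-\theta)^2\|a\|^2+2(1-\theta)\,a^TV^T\Gamma b+\|\Gamma x\|^2\\&\le(1-\theta)^2\big(\|a\|^2+\|b\|^2\big)+2\|\Gamma\|^2\\&\le1-h^{19}+2h^{20}\le1.\end{aligned}$$

As $E_2$ is real, $\|E_2\|\le1$.

**Part 3.** *Errors at most $1+\nu$ give an approximate solution of (3).* Put $\Delta=Y-Y_0$. For real $x$ we have $\|E_1x\|^2=\|\Delta x\|^2+\|\Sigma x\|^2$, and likewise for $E_1^T$. Therefore block row $i$ and block column $i$ of $\Delta$ have norm at most

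$$\sqrt{\rho_i^2+3\nu}\le\rho_i+2h^{20}.\tag{11}$$

The Hermitian part of the $i$th diagonal block of $jE_1$ is $\sqrt{1-\rho_i^2}\,I+j\,\mathrm{Skew}\,\Delta_{ii}$. The spectrum of the second term is symmetric about zero, so

$$\|\mathrm{Skew}\,\Delta_{ii}\|\le\rho_i^2+\nu\le2h^{20}.$$

Clip the eigenvalues of $\mathrm{Sym}\,\Delta_{ii}$ to $[-\rho_i,\rho_i]$. This produces symmetric $X_1,\dots,X_4$, with $0\preceq X_1\preceq I$, such that $\|Y_{ii}-s_iX_i\|\le4h^{20}$. Form $\Phi$ and $N$ from these matrices.

We compare $V^TYW$ with (10). The errors in the first four diagonal blocks contribute at most $4h^{20}$. The fifth block row and column together contribute at most $4h^{20}$. For each of the twelve pairs $i\ne k$ with $i,k\le4$, (11) gives

$$\|V_i^TY_{ik}W_k\|\le2h^{5-i}\cdot2s_{\max\{i,k\}}\cdot2h^{5-k}=8h^{18+|i-k|}.$$

Adding these bounds,

$$\|V^TYW/\tau-\Phi\|\le100h.\tag{12}$$

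Next, the Hermitian part of $V^TE_2W$ is at most $(1+\nu)I$. Put $\Omega=\mathrm{Skew}(V^TR_0W)/\tau$. Using (12) and $\theta+\nu\le2h\tau$, we obtain

$$\tfrac45\,\mathrm{Sym}(\Phi-C)+\tfrac35\,j\Omega\preceq82h\,I.\tag{13}$$

Averaging (13) with its complex conjugate removes $\Omega$. The matrix in (9) has symmetric spectrum, so $\|\frac45\mathrm{Sym}(\Phi-C)\|\le82h$, that is, $\|N\|\le205h$. Since $X_2$ and $X_3$ are symmetric, $X=X_1$ satisfies the equations in (3) within $410h$.

The spectrum of $j\Omega$ is also symmetric, so (13) gives $\|\Omega\|\le274h$. As $R_1=Y-R_0$, it follows from (12) that

$$\|\mathrm{Skew}(V^TR_1W)/\tau-\mathrm{Skew}\,\Phi\|\le374h.$$

The first matrix here has rank at most $2\,\mathbf{Rank}\,R_1$. Block $(1,4)$ of the second is within $103h$ of $Z_1X$. So $Z_1X$ is within $477h$ of a matrix of rank at most $2\,\mathbf{Rank}\,R_1$.

**Part 4.** *Rounding.* Replace each $G_k$ by a rational matrix within $\nu/8$ of it, and put $\epsilon=1+\nu/4$. This needs $O(\log(d/h))$ bits per entry. The square roots can be computed to this accuracy in polynomial time by the binomial series.

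Let $0\le\omega_1\le h^{44}$. The data have norm at most $2$, and the values of $1/(s+1)$ at the two frequencies differ by at least $1/2$. So any pair with errors at most $2$ has $\|R_1\|\le16$, as does the pair of part 2. For such pairs, $\|H(j\omega_1)-H(0)\|\le16\omega_1\le\nu/8$.

Rounding and moving $\omega_1$ thus change each error by at most $\nu/4$. Now (a) follows from part 2. Statement (b) follows from part 3, because $(1+h^{41})\epsilon+\nu/4\le1+\nu$. □

## C Proof of theorem 2

Let $X$ be a symmetric matrix of size $(L+1)m$ with diagonal blocks $X_0,\dots,X_L$. Place the $J+3$ equations (6) in separate diagonal blocks of a single equation

$$\sum_{l=1}^\kappa P_lXQ_l=F_0.\tag{14}$$

Here $\kappa=JL+L+5$, $\|P_l\|,\|Q_l\|\le2$ and $\|F_0\|=1/2$. The number $\kappa$ of terms does not depend on $m$, so we may choose $m=(18\kappa^3)^{\lceil1/\delta\rceil}$.

Apply lemma 1 with $d=\kappa(L+1)m$, $h=\mu/(10^4\kappa^4)$, $Z_1=D_\kappa\otimes I$, $Z_2=T_\kappa\otimes I$, and

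$$P=\frac1{2\kappa}[P_1\ \cdots\ P_\kappa],\qquad Q=\frac1{2\kappa}[Q_1^T\ \cdots\ Q_\kappa^T]^T,\qquad F=\frac{F_0}{4\kappa^2},$$

padded with zeros to size $d\times d$. Since $\log(1/h)=O(qm)$, the construction takes polynomial time. We have $n=9d\le9\kappa^2m$ and $18\kappa^3\le n^\delta$.

Every solution $0\preceq X\preceq I$ of (14) gives a solution $I_\kappa\otimes X$ of (3). The choice $X=\mathbf{diag}(I/2,0,\dots,0)$ supplies a rational feasible pair. If there is a cover, the rank one solution from appendix A gives $p_{\rm rank}(\epsilon)\le4\kappa\le n^\delta$.

Suppose there is no cover, and let a feasible pair have order $\rho$. Let $\hat X$ be the matrix given by lemma 1(b), and let $X\succeq0$ be the first of its $\kappa$ diagonal blocks. By lemma 3, $\|\hat X-I_\kappa\otimes X\|\le1500\kappa^2h$. Hence $X$ satisfies (14) within $8000\kappa^4h\le\mu$, and lemma 4 gives $\sum_lX_l\succeq\mu I$.

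Since $\|Z_1^{-1}\|=\kappa$, the matrix $\hat X$ is within $500\kappa h$ of a matrix of rank at most $2\rho$. The same is then true of each of its submatrices $X_l$. So $\sum_lX_l$ is within $500\kappa^2h<\mu$ of a matrix of rank at most $2\kappa\rho$. That matrix must be nonsingular, and therefore

$$\rho\ge\frac m{2\kappa}\ge\frac n{18\kappa^3}\ge n^{1-\delta}.\qquad\square$$

## D Proof of theorem 3

We apply lemma 1 to a sparse vector problem that tolerates inverse polynomial errors. Polynomial gaps for minimum weight problems, obtained without the PCP theorem, go back to Umans [Uma99]. We understand that Reed–Solomon encodings were also used in 2026 to obtain polynomial gaps for the nearest codeword problem. We prove the robust statement that we need in full; its counting step is the usual Johnson bound argument.

**Part 1.** *A system of flows.* Choose a prime $p$ with $32q^9<p\le64q^9$. In $\mathbf F_p[t]$, put

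$$a_i(t)=\sum_{e=1}^qM_{ei}\,t^{e-1},\qquad a(t)=\sum_{e=1}^qt^{e-1}.$$

A vector $z\in\{0,1\}^q$ is a cover if and only if $\sum_iz_ia_i=a$.

For each $(k,l)\in\mathbf F_p^2$, form a directed graph with nodes $(i,u,u')$, where $0\le i\le q$ and $u,u'\in\mathbf F_p$. For $1\le i\le q$ and each $z_i\in\{0,1\}$, it has an arc

$$(i-1,u,u')\longrightarrow\big(i,\ u+z_ia_i(k),\ u'+z_ia_i(l)\big).$$

The unknowns are the flows on the arcs of all these graphs, together with numbers $w(i,k,u)$ for $1\le i\le q$ and $k,u\in\mathbf F_p$. In graph $(k,l)$ we require:

- the conservation equations for a unit flow from $(0,0,0)$ to $(q,a(k),a(l))$;
- that the total flow into the nodes $(i,u,\cdot)$ equals $w(i,k,u)$;
- that the total flow into the nodes $(i,\cdot,u')$ equals $w(i,l,u')$.

After padding with zeros, this is a system $\Lambda x=f$ with $d=4qp^4$ equations and unknowns, and coefficients in $\{0,\pm1\}$. A cover selects one path in each graph, and so gives a 0/1 solution with at most $2qp^2$ nonzero entries.

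**Lemma 5** *If there is no cover, then every $x\ge0$ with $\|\Lambda x-f\|_\infty\le1/(8d)$ has more than $q^2p^2$ entries that are at least $d^{-2}$.*

*Proof:* Suppose $x$ has at most $q^2p^2$ such entries. Put $S_{0k}=\{0\}$, $S_{qk}=\{a(k)\}$, and

$$S_{ik}=\{u: w(i,k,u)\ge1/(4d)\},\qquad0<i<q.$$

If $0<i<q$ and $u\in S_{ik}$, then in each graph $(k,l)$ one of the $2p$ arcs into the nodes $(i,u,\cdot)$ carries at least $1/(16pd)\ge d^{-2}$. These arcs are distinct for distinct $(k,l,u)$. Hence

$$\sum_k|S_{ik}|\le q^2p,\tag{15}$$

and this also holds trivially for $i=0$ and $i=q$.

Each graph has a source-to-sink path whose arcs all carry at least $1/(2d)$. Otherwise, consider the set of nodes reachable from the source along such arcs. Its net outflow exceeds $1/2$ by the conservation equations, yet it is left by at most $d$ arcs, each carrying less than $1/(2d)$.

Such a path in graph $(k,l)$ gives a vector $z\in\{0,1\}^q$ whose partial sums $g_i=z_1a_1+\dots+z_ia_i$ satisfy

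$$g_i(k)\in S_{ik},\qquad g_i(l)\in S_{il},\qquad0\le i\le q.\tag{16}$$

Put $\theta=1/(4q^3)$. Let $\mathcal L_i$ be the set of polynomials $g$ of degree less than $q$ such that $g(k)\in S_{ik}$ for at least $\theta p$ values of $k$. We claim that $|\mathcal L_i|<8q^5$. Two distinct such polynomials agree at fewer than $q$ points. So $8q^5$ of them would account for at least

$$8q^5\theta p-\tfrac12(8q^5)^2q=2q^2p-32q^{11}>q^2p$$

pairs $(k,u)$ with $u\in S_{ik}$, contrary to (15).

Call $(k,l)$ *bad* if, for some $i\ge1$, a polynomial

$$g\in(\mathcal L_{i-1}+\{0,a_i\})\setminus\mathcal L_i$$

has both $g(k)\in S_{ik}$ and $g(l)\in S_{il}$. Each choice of $i$ and $g$ does this for less than a $\theta^2$ fraction of the pairs. The fraction of bad pairs is therefore less than $q\cdot16q^5\cdot\theta^2=1$.

Take a pair that is not bad, and a vector $z$ satisfying (16) for it. Since $g_0=0\in\mathcal L_0$, induction gives $g_i\in\mathcal L_i$ for all $i$. Thus $g_q$ agrees with $a$ at $\theta p>q$ or more points, so $g_q=a$. Then $z$ is a cover, a contradiction. □

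**Part 2.** *The instance.* Apply lemma 1 with

$$Z_1=Z_2=D_d,\qquad P=\Lambda/d,\qquad Q=\mathbf 1e_1^T/d,\qquad F=fe_1^T/d^2,\qquad h=10^{-4}d^{-5},$$

and put $r=8qp^2$. If there is a cover, the 0/1 solution $x$ gives a solution $\mathbf{diag}(x)$ of (3), so $p_{\rm rank}(\epsilon)\le r$.

Suppose there is no cover, and let a pair of order $\rho$ be feasible for the tolerance $(1+h^{41})\epsilon$. Let $X$ be given by lemma 1(b), and let $x\ge0$ be its diagonal. The commutator with $D_d$ gives $\|X-\mathbf{diag}(x)\|\le500d^2h$. Consequently

$$\|\Lambda x-f\|_\infty\le1000d^4h\le1/(8d),$$

and $\mathbf{diag}(x)$ is within $1000d^2h<d^{-2}$ of a matrix of rank at most $2\rho$. So at most $2\rho$ entries of $x$ are at least $d^{-2}$. By lemma 5,

$$\rho>q^2p^2/2=(q/16)\,r\ge\sqrt q\,r.$$

There is an absolute constant $C_0$ with $9d\le h^{-41}\le q^{C_0}$. Pad $G_1$ and $G_2$ with zeros to size $n=q^{\lceil C_0/b\rceil}$. This does not change $p_{\rm rank}$ at any tolerance, since passing to a submatrix increases neither norm nor rank.

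Now $\eta=n^{-b}\le h^{41}$ and $\eta^{-1}\le q^{C_0+1}$. Each number in the instance has $O(\log q)$ bits, and the theorem follows with $c=1/(2C_0+2)$. □
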